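# On the Minimax Regret of Multi-Armed Bandits with a Known Optimal Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case regret of a $K$-armed stochastic bandit over $T$ rounds is of order $\sqrt{KT}$, even when the learner is told the optimal mean $\mu^*$. The available upper and lower bounds differ by a large numerical factor. We determine the leading constant when $\mu^*$ is known. For rewards in $[0,1]$, as $K$ and $T/K$ grow, the minimax regret is equivalent to $c_*\sqrt{\mu^*(1-\mu^*)KT}$, where $c_*=\max_{u>0}\sqrt{2/u}\,(1-e^{-u})=0.9025\ldots$ The same constant governs Gaussian rewards. For Gaussian rewards we also obtain the exact constant for two arms and, under discounting, a closed form for every number of arms and of optimal arms. All these values are attained by a rule that stores one arm index and one running sum. Finally, we show that the constant is strictly larger than $c_*$ when $\mu^*$ is unknown, so the usual lower-bound instances are not least favorable for the standard problem. The proofs rest on an integral inequality for geometric sums (Lemma 5) and a sharp change of measure inequality for discounted draws (Lemma 8).

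## 1. Introduction

A bandit model $\nu=(\nu_1,\dots,\nu_K)$ consists of $K$ reward distributions with means $\mu_1,\dots,\mu_K$. In round $t$ the learner selects an arm $A_t$ and observes a fresh sample $Z_t$ from $\nu_{A_t}$. The choice $A_t$ is measurable with respect to $\mathcal F_{t-1}$, the $\sigma$-field generated by the past and by an independent random seed. We write $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$, and $N_a(t)$ counts the draws of arm $a$ in the first $t$ rounds.

We assume that the learner knows $\mu^*$, together with an integer $1\le m<K$ such that at least $m$ arms are optimal. Taking $m=1$ leaves $\mu^*$ as the only side information. The gaps are unknown and may all be different. Two classes of models are considered:

- the *Gaussian class*, in which $\nu_a=\mathcal N(\mu_a,1)$ and $\Delta_a\le1$, and for which we set $\sigma^2=1$;
- the *bounded class*, in which the $\nu_a$ are arbitrary distributions on $[0,1]$ and $\mu^*\in(0,1)$, and for which we set $\sigma^2=\mu^*(1-\mu^*)$.

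Throughout, $p=m/K$ and $M=(K-m)/m$. In particular $M=K-1$ when $m=1$.

The regret in the *fixed-horizon setting* and in the *discounted setting* is defined respectively by
$$
R_T(\nu)=\sum_{t=1}^T\mathbb E_\nu[\Delta_{A_t}],\qquad R_\gamma(\nu)=\sum_{t\ge1}\gamma^{t-1}\mathbb E_\nu[\Delta_{A_t}].
$$
The second quantity is the regret up to an independent geometric horizon of mean $1/(1-\gamma)$. The minimax regrets $R_T^*$ and $R^*_\gamma$ are obtained by taking the supremum over the class and then the infimum over strategies. Our goal is to find their leading constants.

Let $u_*=1.2564\ldots$ be the positive root of $e^u=1+2u$, and let
$$
c_*=\sqrt{2/u_*}\,(1-e^{-u_*})=0.9025\ldots
$$
This number has a simple interpretation. Suppose that all suboptimal arms have the same small gap $\Delta$ and that $M$ is large. After $t$ draws, any search has missed the optimal arms with probability at least about $\exp(-t\Delta^2/(2\sigma^2M))$. Multiplying by $\Delta$, summing over $t\le T$ and maximizing over $\Delta$ gives $c_*\sigma\sqrt{MT}$. The main task is to show that no other configuration of gaps is harder, although slightly suboptimal arms can delay or trap a search.

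### 1.1 Related Works

Bandits with known means go back to Feldman (1962) and Lai and Robbins (1984). Bubeck, Perchet and Rigollet (2013) obtain bounded regret from the knowledge of $\mu^*$ and of a lower bound on the gaps. Garivier, Ménard and Stoltz (2019) do so from $\mu^*$ alone. These bounds depend on the gaps. In the worst case the order $\sqrt{KT}$ remains, because the instances behind the lower bound $\sqrt{KT}/20$ of Auer et al. (2002) all have the same optimal mean, close to $1/2$.

This order is attained without knowing $\mu^*$ (Audibert and Bubeck, 2009). For rewards in $[0,1]$, the best leading term we know of is $\sqrt{2KT}$ (Zimmert and Lattimore, 2019). For $1$-sub-Gaussian rewards, integrating the tail bound of Lee and Oh (2026) gives about $3.8\sqrt{KT}$. For $\mu^*$ near $1/2$, the bounds just quoted place the constant in $[0.05,1.42]$. We show that with many arms it is $c_*/2=0.451\ldots$

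With $m$ optimal arms and unknown $\mu^*$, the minimax regret has order $(1-p)\sqrt{T/p}$. Ji et al. (2026) prove this up to logarithmic factors, and the preprint arXiv:2612.40129 removes those factors. Neither result identifies a constant.

Constants have been studied more closely for two arms. Vogel (1960) and Fabius and van Zwet (1970) obtain lower bounds from two-point priors, reaching about $0.530\,\sigma\sqrt T$. Bather (1983) raises this to about $0.612\,\sigma\sqrt T$ when the means are unknown. For a *known* prior, Feldman (1962) and Rodman (1978) prove that the myopic rule is Bayes optimal when one good arm is hidden among identical ones, and Bonald and Proutière (2013) find the sharp Bayesian regret for infinitely many Bernoulli arms with uniformly distributed means. Such results do not control the supremum over gaps. In prediction with expert advice, Gravin, Peres and Sivan (2016) use a geometric horizon to obtain exact minimax values.

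Our algorithm repeatedly applies a one-sided sequential test to a random arm. Rules of this type are standard for finding a good population when both hypotheses are specified (Lai et al., 2011; see also Chandrasekaran and Karp, 2014). The contribution here is the proof that such a rule is minimax over all gap configurations.

### 1.2 Content of the Paper

Section 2 gives a non-asymptotic lower bound on $R_T^*$, and Section 3 gives an upper bound that matches it when $m/K\to0$. Section 4 solves the discounted Gaussian problem to leading order for all $K$ and $m$. Section 5 treats two Gaussian arms with a fixed horizon. Section 6 shows that $c_*$ cannot be attained without knowing $\mu^*$. The longer proofs are in the appendices.

## 2. Lower Bound in the Fixed-Horizon Setting

Let $\mathrm{kl}(x,y)$ be the Kullback–Leibler divergence between Bernoulli laws of means $x$ and $y$, and let $\mathrm H$ be the binary entropy. We use the following change of measure inequality.

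**Lemma 1** (Kaufmann, Cappé and Garivier, 2016, Lemma 1). *If $\nu_a$ and $\nu'_a$ are mutually absolutely continuous for every $a$, then for all $n$ and all $\mathcal E\in\mathcal F_n$,*
$$
\sum_a\mathbb E_\nu[N_a(n)]\,\mathrm{KL}(\nu_a,\nu_a')\ge \mathrm{kl}\big(\mathbb P_\nu(\mathcal E),\mathbb P_{\nu'}(\mathcal E)\big).
$$

Randomized strategies are covered by conditioning on the seed and using the joint convexity of $\mathrm{kl}$.

Let $\nu_+$ and $\nu_-$ be two unit-variance Gaussian laws, or two Bernoulli laws, with means $\mu^*$ and $\mu^*-\Delta$. Put $D=\mathrm{KL}(\nu_-,\nu_+)$. For a set $S$ of arms, the model $\nu^S$ assigns $\nu_+$ to the arms of $S$ and $\nu_-$ to the others, and $\mathbb P_S$ is the resulting law. The model $\nu^\emptyset$ lies outside the class, but any strategy can be run on it. We write $\operatorname{avg}$ for the average over all sets $S$ of size $m$. The next lemma is a Fano-type bound in the manner of Gerchinovitz, Ménard and Stoltz (2020).

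**Lemma 2.** *Let $\mathcal E_S\in\mathcal F_n$ be events such that $\alpha=\operatorname{avg}\mathbb P_\emptyset(\mathcal E_S)>0$. Then*
$$
\operatorname{avg}\mathbb P_S(\mathcal E_S)\ge\exp\Big(-\frac{pnD+\mathrm H(\alpha)}{\alpha}\Big).
$$

*Proof.* Apply Lemma 1 to $(\nu^\emptyset,\nu^S)$. The left-hand side is $D\sum_{a\in S}\mathbb E_\emptyset[N_a(n)]$, whose average is $pnD$. With $\beta=\operatorname{avg}\mathbb P_S(\mathcal E_S)$, joint convexity gives $pnD\ge\mathrm{kl}(\alpha,\beta)\ge\alpha\log(1/\beta)-\mathrm H(\alpha)$. ∎

The error terms in the fixed-horizon setting are expressed through
$$
\kappa=\sqrt{\frac{2u_*M}{\sigma^2T}},\qquad\text{which satisfies}\qquad \frac{\sigma^2\kappa T}{u_*}=\frac{2M}{\kappa}=\frac{c_*\sigma\sqrt{MT}}{1-e^{-u_*}}. \tag{1}
$$

**Theorem 3.** *In both classes, if $\kappa<1$, then*
$$
R_T^*\ge(1-\kappa)(1-p)\,p^{1/M}\;c_*\sigma\sqrt{MT}.
$$

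*Proof.* Take $\Delta=\sigma^2\kappa$, so that the models $\nu^S$ with $|S|=m$ belong to the class. In the Gaussian case $D=\kappa^2/2$. In the Bernoulli case, since $x(1-x)$ is $1$-Lipschitz on $[0,1]$,
$$
D=\int_{\mu^*-\Delta}^{\mu^*}\frac{x-\mu^*+\Delta}{x(1-x)}\,dx\le\frac{\Delta^2}{2(\sigma^2-\Delta)}=\frac{\sigma^2\kappa^2}{2(1-\kappa)}.
$$
In both cases $D/M\le u_*/((1-\kappa)T)$.

Apply Lemma 2 to $\mathcal E_S=\{A_{n+1}\notin S\}$, for which $\alpha=1-p$. Since $p/(1-p)=1/M$,
$$
\operatorname{avg}\mathbb P_S(A_{n+1}\notin S)\ge(1-p)\,p^{1/M}e^{-nD/M}.
$$
Moreover
$$
\sum_{n=0}^{T-1}e^{-nD/M}\ge\int_0^{(1-\kappa)T}e^{-u_*t/((1-\kappa)T)}\,dt=(1-\kappa)\,T\,\frac{1-e^{-u_*}}{u_*}.
$$
Multiplying by $\Delta$ and using (1) shows that $\operatorname{avg}R_T(\nu^S)$ is at least the stated bound. ∎

## 3. A Matching Algorithm

The following rule is used in every setting of the paper. Only its two parameters change.

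> **Algorithm 1: Restart$(\theta,h)$.** Repeat forever:
>
> 1. Choose an arm uniformly at random in $\{1,\dots,K\}$ and set $W=0$.
> 2. Draw this arm, observe the reward $Z$, and set $W\leftarrow W+\mu^*-\theta-Z$.
> 3. If $W\le h$, go back to step 2.

We call each pass through this loop a *run*. A run may last forever, and this can also happen on a suboptimal arm whose gap is less than $\theta$.

**Theorem 4.** *Let $\kappa\le1$ be given by (1), and take $\theta=\sigma^2\kappa(1+\kappa)/2$ and $h=\sqrt{2/\kappa}$. For every model in either class, Restart$(\theta,h)$ satisfies*
$$
R_T(\nu)\le\big(1+\sqrt{2\kappa}\big)^2\,c_*\sigma\sqrt{MT}.
$$

The proof charges $\theta$ to every suboptimal draw and about $h$ to every suboptimal run. Bounding the two counts separately would give the constant $\sqrt2$. To reach $c_*$ we show that they cannot both be large, using the following inequality, proved in Appendix A.

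**Lemma 5.** *Let $\psi:[0,\infty)\to(0,1]$ be non-increasing, with $\psi(0)=1$ and $\psi(s+t)\ge\psi(s)\psi(t)$ for all $s,t\ge0$. If $\psi(T)=e^{-u}$ with $u>0$, then*
$$
\int_0^T\psi(s)\,ds\le T\,\frac{1-e^{-u}}u.
$$

The exponential function is thus extremal, although the hypotheses do not imply $\psi(s)\le e^{-us/T}$ pointwise.

**Proposition 6.** *Let $\nu$ belong to either class, and let $\theta,h,\kappa$ be any positive numbers such that $\mathbb E_{X\sim\nu_a}[e^{\kappa(\mu^*-\theta-X)}]\le1$ for every optimal arm $a$. Let $N$ be the number of suboptimal draws of Restart$(\theta,h)$ up to time $T$. There exists $u>0$ such that*
$$
\mathbb E[N]\le T\,\frac{1-e^{-u}}u\qquad\text{and}\qquad R_T(\nu)\le\theta\,\mathbb E[N]+\frac M\kappa\Big(1+\frac2h\Big)(1+\kappa h)(1-e^{-u}).
$$

*Proof.* We may assume that some arm is suboptimal. Call a run *bad* if its arm is suboptimal, and let $B$ be the number of bad runs started by time $T$.

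*Step 1: decomposition of the regret.* Since $A_t$ is $\mathcal F_{t-1}$-measurable,
$$
R_T(\nu)=\theta\,\mathbb E[N]+\mathbb E\sum_{t\le T}\mathbf 1\{\Delta_{A_t}>0\}(\mu^*-\theta-Z_t).
$$
The last sum adds up the final values of $W$ over the bad runs, where a run still in progress is evaluated at time $T$. Each value is at most $h$, plus an overshoot if the run has ended. Lemma 14 in Appendix B, applied conditionally at each round, bounds the expected total overshoot by twice the expected number of bad runs that have ended. Hence
$$
R_T(\nu)\le\theta\,\mathbb E[N]+(h+2)\,\mathbb E[B]. \tag{2}
$$

*Step 2: a geometric sum.* Construct the process from an infinite i.i.d. sequence of runs, each with its own arm and its own rewards. Runs that follow an infinite one are not used. On an optimal arm $e^{\kappa W}$ is a supermartingale. By Ville's inequality, such a run is infinite with probability at least $1-e^{-\kappa h}\ge\kappa h/(1+\kappa h)$.

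Let $J$ be the number of bad runs in the sequence before the first infinite run on an optimal arm. Then $\mathbb P(J\ge k)=q^k$ for some $q\in(0,1)$ with
$$
\frac q{1-q}\le M\,\frac{1+\kappa h}{\kappa h}. \tag{3}
$$
Let $L_1,L_2,\ldots\in\{1,2,\dots,\infty\}$ be the lengths of the successive bad runs. The variable $J$ depends only on the types of the runs (bad, optimal and finite, optimal and infinite). Given the types, the $L_i$ are i.i.d. with a fixed law. They are therefore i.i.d. and independent of $J$.

Put $V_k=L_1+\dots+L_k$ and $n(s)=\min\{k\ge0:V_k\ge s\}\le\lceil s\rceil$. Define
$$
\psi(s)=\mathbb P(V_J\ge s)=\mathbb E\big[q^{n(s)}\big].
$$
We have $N\le\min(V_J,T)$. The $k$-th bad run can start by time $T$ only if $k\le J$ and $V_{k-1}<T$, so $B\le\min(J,n(T))$. Therefore
$$
\mathbb E[N]\le\int_0^T\psi(s)\,ds,\qquad \mathbb E[B]\le\mathbb E\sum_{k=1}^{n(T)}q^k=\frac q{1-q}\big(1-\psi(T)\big). \tag{4}
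$$

*Step 3: supermultiplicativity.* The index $n(s)$ is a bounded stopping time for $(L_i)$. The lengths that follow it define a copy $n'(t)$ of $n(t)$ that is independent of $n(s)$, and $n(s+t)\le n(s)+n'(t)$. Thus $\psi(s+t)\ge\psi(s)\psi(t)$. This is the classical "new worse than used" property of geometric sums (Brown, 1990).

Set $u=-\log\psi(T)\in(0,\infty)$. Lemma 5 and inequalities (2)–(4) give both claims. ∎

*Proof of Theorem 4.* We first check the hypothesis of Proposition 6. For an optimal Gaussian arm, $\log\mathbb E[e^{\kappa(\mu^*-X)}]=\kappa^2/2\le\kappa\theta$. For an optimal bounded arm, $\mu^*-X$ is centered, is at most $1$, and has variance at most $\sigma^2$. Bennett's bound then gives, for $\kappa\le1$,
$$
\log\mathbb E[e^{\kappa(\mu^*-X)}]\le\sigma^2(e^\kappa-1-\kappa)\le\kappa\theta.
$$

By (1), $\theta T=(1+\kappa)u_*M/\kappa$. Also $(1+2/h)(1+\kappa h)=(1+\sqrt{2\kappa})^2\ge1+\kappa$. Proposition 6 yields
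$$
R_T(\nu)\le\big(1+\sqrt{2\kappa}\big)^2\,\frac M\kappa\,\sup_{u>0}f(u),\qquad f(u)=(1-e^{-u})\Big(1+\frac{u_*}u\Big).
$$
One computes
$$
f'(u)=e^{-u}\Big(1-u_*\frac{e^u-1-u}{u^2}\Big).
$$
The ratio $(e^u-1-u)/u^2$ is increasing and equals $1/u_*$ at $u=u_*$. Hence $\sup f=f(u_*)=2(1-e^{-u_*})$, and (1) concludes the proof. ∎

**Corollary 7.** *In both classes, if $m/K\to0$ and $\sigma^2T/M\to\infty$, then*
$$
R_T^*=(c_*+o(1))\,\sigma\sqrt{MT}.
$$

In the bounded class, $\mu^*$ may vary with $K$ and $T$. For $m=1$ and $T\to\infty$, the ratio of the lower bound to the upper bound tends to $(1-1/K)K^{-1/(K-1)}$. This exceeds $0.94$ for $K=100$ and $0.99$ for $K=1000$.

## 4. The Discounted Setting

For the Gaussian class, discounting leads to an exact constant with no condition on $K$ or $m$. Let $v\in(0,1)$ solve
$$
Mv^2(1+v^2)=1-3v^2,\qquad\text{that is,}\qquad v^2=\frac2{M+3+\sqrt{(M+1)(M+9)}}, \tag{5}
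$$
and put $C_M=Mv(1+v^2)/\sqrt2$. In this section we use the notation
$$
T=\frac1{1-\gamma},\quad\lambda=\log\frac1\gamma,\quad\eta=\sqrt{2\lambda},\quad\kappa_\gamma=\frac\eta v,\quad\theta_\gamma=\frac\eta2\Big(\frac1v-v\Big),\quad\rho=C_M\sqrt\lambda .
$$
These quantities satisfy
$$
\rho\,\kappa_\gamma=M\,\frac{\eta^2(1+v^2)}2,\qquad\theta_\gamma-\rho=\eta v,\qquad\rho\,(M+v^{-2})=2M\theta_\gamma. \tag{6}
$$
The first identity is the definition of $\rho$, the second follows from (5), and the third follows from the first two.

Let
$$
w_\nu(a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\nu(A_{t+1}=a)
$$
be the discounted proportion of draws of arm $a$. Then $R_\gamma(\nu)=T\sum_a\Delta_aw_\nu(a)$.

### 4.1 Lower Bound

Comparing with $\nu^\emptyset$ loses a constant factor when $K$ is fixed. We instead exchange an optimal arm with a suboptimal one. The following inequality is proved in Appendix C.

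**Lemma 8.** *Let $\nu$ be a unit-variance Gaussian model with $\mu_a-\mu_b=2\theta>0$, and let $\nu'$ be obtained by exchanging arms $a$ and $b$. Put $k=\sqrt{1+2\lambda/\theta^2}$ and $r=(k+1)/(k-1)$. Every strategy satisfies*
$$
w_\nu(a)+w_{\nu'}(b)\le r\,\big(w_\nu(b)+w_{\nu'}(a)\big).
$$

**Theorem 9.** *In the Gaussian class, if $\kappa_\gamma\le1$, then $R_\gamma^*\ge\rho T$.*

*Proof.* Use the models $\nu^S$ with $\Delta=2\theta_\gamma\le\kappa_\gamma\le1$. For $\theta=\theta_\gamma$ we have $k\theta=\eta(1/v+v)/2$, so $r=v^{-2}$.

Apply Lemma 8 to every triple $(S,a,b)$ with $|S|=m$, $a\in S$ and $b\notin S$, and add the inequalities. The exchange $(S,a,b)\mapsto(S\cup\{b\}\setminus\{a\},b,a)$ is a bijection of these triples. With $\bar w=\operatorname{avg}\sum_{b\notin S}w_{\nu^S}(b)$, we obtain
$$
(K-m)(1-\bar w)\le v^{-2}m\,\bar w.
$$
Hence $\bar w\ge M/(M+v^{-2})$, and (6) gives $\operatorname{avg}R_\gamma(\nu^S)=2\theta_\gamma T\bar w\ge\rho T$. ∎

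### 4.2 Matching Upper Bound

For $\delta\in\mathbb R$, let $\phi_\lambda(\delta)=\sqrt{\delta^2+2\lambda}-\delta$. This function is positive and decreasing, and it satisfies
$$
\tfrac12\phi_\lambda(\delta)^2+\delta\,\phi_\lambda(\delta)=\lambda. \tag{7}
$$
The next lemma, proved in Appendix B, describes how Algorithm 1 divides its draws among the arms.

**Lemma 10.** *Let $\nu$ belong to the Gaussian class, and let $\theta,h>0$ with $\phi_\lambda(-\theta)\le1$. Under Restart$(\theta,h)$ we have $w_\nu(a)=f_a/\sum_bf_b$, for numbers $f_a$ such that*
$$
\frac{h\phi_a}{1+h\phi_a}\le f_a\le(h+3)\,\phi_a,\qquad\text{where }\phi_a=\phi_\lambda(\Delta_a-\theta).
$$

**Theorem 11.** *If $\kappa_\gamma\le1$, then Restart$(\theta_\gamma,\sqrt{3/\kappa_\gamma})$ satisfies $R_\gamma(\nu)\le(1+\sqrt{3\kappa_\gamma})^2\rho T$ on the Gaussian class. Consequently, as $T/(M+1)\to\infty$ and uniformly in $K$ and $m$,*
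$$
R_\gamma^*=(1+o(1))\,C_M\sqrt T.
$$

*Proof.* Write $\theta=\theta_\gamma$ and note that $\phi_\lambda(-\theta)=\kappa_\gamma$. Let $\Gamma=(1+3/h)(1+\kappa_\gamma h)=(1+\sqrt{3\kappa_\gamma})^2$. By (7) and (6), every arm satisfies
$$
(\Delta_a-\rho)\phi_a=\lambda+(\theta-\rho)\phi_a-\frac{\phi_a^2}2\le\lambda+\frac{(\theta-\rho)^2}2=\frac{\rho\kappa_\gamma}M .
$$
There are at most $K-m$ suboptimal arms, so Lemma 10 gives
$$
\sum_{a:\Delta_a>0}(\Delta_a-\Gamma\rho)f_a\le\sum_{a:\Delta_a>0}(\Delta_a-\rho)_+f_a\le m\rho\,(h+3)\kappa_\gamma .
$$
For an optimal arm, the lower bound in Lemma 10 reads $\Gamma f_a\ge(h+3)\kappa_\gamma$. There are at least $m$ such arms, so the right-hand side above is at most $\Gamma\rho\sum_{a:\Delta_a=0}f_a$. Rearranging gives $\sum_a\Delta_af_a\le\Gamma\rho\sum_af_a$, which is the first claim.

Equation (5) implies $v^{-2}\le M+4$, and we have $1/T\le\lambda\le1/(T-1)$. Thus $\kappa_\gamma\to0$ and $\rho T\sim C_M\sqrt T$. Theorem 9 completes the proof. ∎

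For $m=1$, the constant $C_M$ is about $0.425$ when $K=2$, $0.724$ when $K=3$ and $1.926$ when $K=10$. It is equivalent to $\sqrt{M/2}$ as $M\to\infty$.

## 5. Two-Armed Bandits with a Fixed Horizon

Let $\Phi$ be the standard normal distribution function, and put
$$
G(x)=\int_0^1\Phi(-x\sqrt t)\,dt,\qquad c_2=\max_{x>0}\,2xG(x)\approx0.530 .
$$
The maximum is attained at a unique point $\vartheta\approx1.247$.

**Theorem 12.** *In the Gaussian class with $K=2$ and $m=1$, we have $R_T^*=(c_2+o(1))\sqrt T$. This value is attained by Restart$(\vartheta/\sqrt T,\,T^{1/4})$.*

The proof is in Appendix D. The lower bound is the classical two-point bound recalled in Section 1.1. Bather's result shows that this bound is not tight when the means are unknown. Theorem 12 shows that revealing $\mu^*$ makes it tight, even though the gap remains unknown.

## 6. Comparison with an Unknown Optimal Mean

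By Theorem 4, a family of instances with a common optimal mean cannot give a leading constant larger than $c_*$. This applies in particular to the usual family with one good arm among identical ones. The standard bandit problem is strictly harder.

**Theorem 13.** *Let $\widetilde R^*_T$ be the minimax regret over all $K$-armed unit-variance Gaussian models with means in $[0,1]$, when $\mu^*$ is not revealed. If $K\to\infty$ and $T/K\to\infty$, then*
$$
\liminf\frac{\widetilde R_T^*}{\sqrt{KT}}\ge0.904>c_* .
$$

The proof is in Appendix E, and we have not optimized the margin. The idea is that a strategy attaining $c_*$ must stop searching as soon as it finds a good arm. Such a strategy does poorly when several good arms are present together with a much better one.

## 7. Conclusion

When the optimal mean is known, one restarted sequential test attains the leading constant of the minimax regret in three cases: many arms with a fixed horizon, two Gaussian arms with a fixed horizon, and any number of Gaussian arms under discounting. In each case, models with a single gap value are asymptotically least favorable. With many arms, this ceases to hold when the optimal mean is unknown.

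Two questions are not settled here. For a fixed horizon and a fixed $K\ge3$, Theorems 3 and 4 determine the constant only up to the factor $(1-p)p^{1/M}$. For an unknown optimal mean, Theorem 13 is only a lower bound.

## Appendix A. Proof of Lemma 5

The function $\Lambda=-\log\psi$ is non-decreasing and subadditive, with $\Lambda(0)=0$ and $\Lambda(T)=u$. For $x\in(0,u]$, the set $I_x=\{s\ge0:\Lambda(s)<x\}$ is an interval that contains $0$ and is contained in $[0,T)$. Let $\ell(x)\le T$ be its length.

For $0<y<x$, subadditivity gives $I_y+I_{x-y}\subset I_x$, hence $\ell(y)+\ell(x-y)\le\ell(x)$. Let $A(x)=\int_0^x\ell$. Integrating over $y\in(0,x)$ gives
$$
2A(x)\le x\,\ell(x).
$$
Since $A$ is Lipschitz and $A'=\ell$ almost everywhere, $A(x)/x^2$ is non-decreasing. This property of superadditive functions appears in Bruckner and Ostrow (1962). As $A(u)\le uT/2$, we get $A(x)\le Tx^2/(2u)$ on $(0,u]$.

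By Fubini's theorem and an integration by parts,
$$
\int_0^T\psi=Te^{-u}+\int_0^u\ell(x)e^{-x}\,dx=Te^{-u}+A(u)e^{-u}+\int_0^uA(x)e^{-x}\,dx .
$$
Replacing $A(x)$ by $Tx^2/(2u)$ and reversing the integration by parts bounds this by
$$
Te^{-u}+\frac Tu\int_0^uxe^{-x}\,dx=T\,\frac{1-e^{-u}}u .\qquad∎
$$

## Appendix B. Properties of a Single Run

### B.1 The Overshoot

**Lemma 14.** *Let $c\ge0$. If $\xi\sim\mathcal N(\delta,1)$, then $\mathbb E[(\xi-c)_+]\le(1+\delta_+)\,\mathbb P(\xi>c)$. If $\xi\le1$ almost surely, then $\mathbb E[(\xi-c)_+]\le\mathbb P(\xi>c)$.*

*Proof.* The second claim is immediate. For the first, let $Y$ be standard normal. Its hazard rate is increasing, so $\mathbb E[Y-x\mid Y>x]\le\mathbb E[Y\mid Y>0]<1$ for $x\ge0$. For $x<0$, we have $\mathbb E[Y-x\mid Y>x]\le|x|+\mathbb E[Y\mid Y>0]$. Take $x=c-\delta\ge-\delta$. ∎

In Proposition 6 this lemma is applied with $\xi=\mu^*-\theta-Z_t$ and $c=h-W$. In the Gaussian class $\delta=\Delta_{A_t}-\theta\le1$, and in the bounded class $\xi\le1$.

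### B.2 Proof of Lemma 10

Let $L_a$ be the length of a run on arm $a$, and put $f_a=1-\mathbb E[\gamma^{L_a}]$, with $\gamma^\infty=0$. Conditioning on the first run gives
$$
w_\nu(a)=\frac{f_a}K+\frac1K\sum_b(1-f_b)\,w_\nu(a),
$$
so that $w_\nu(a)=f_a/\sum_bf_b$.

Fix $a$, and write $\delta=\Delta_a-\theta\le1$, $\phi=\phi_a\le1$ and $L=L_a$. During the run, $W_n$ is a random walk with $\mathcal N(\delta,1)$ increments. Let $\widetilde{\mathbb P}$ be the law under which the increments are $\mathcal N(\delta+\phi,1)$. By (7), its density with respect to the original law on the first $n$ increments is $\gamma^ne^{\phi W_n}$. Since $\delta+\phi\in(0,2]$, the length $L$ is finite $\widetilde{\mathbb P}$-almost surely. Summing over the events $\{L=n\}$ gives
$$
f_a=\widetilde{\mathbb E}\big[1-e^{-\phi W_L}\big].
$$
We have $W_L>h$, and Lemma 14, applied conditionally at each step, gives $\widetilde{\mathbb E}[W_L]\le h+3$. The two bounds follow from $x/(1+x)\le1-e^{-x}\le x$. ∎

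## Appendix C. Proof of Lemma 8

Let $\mathbb P_0$ correspond to the model in which arms $a$ and $b$ both have mean $\bar\mu=(\mu_a+\mu_b)/2$, the other arms being unchanged. Put $n_t=N_a(t)+N_b(t)$ and
$$
y_t=\theta\sum_{s\le t}\big(\mathbf 1\{A_s=a\}-\mathbf 1\{A_s=b\}\big)(Z_s-\bar\mu).
$$
On $\mathcal F_t$, the likelihood ratios are
$$
\frac{d\mathbb P_\nu}{d\mathbb P_0}=e^{y_t-\theta^2n_t/2},\qquad\frac{d\mathbb P_{\nu'}}{d\mathbb P_0}=e^{-y_t-\theta^2n_t/2}. \tag{8}
$$
Let $D_t=\gamma^te^{-\theta^2n_t/2}$ and $g(y)=e^y-re^{-y}$. The left-hand side of the lemma minus its right-hand side equals
$$
(1-\gamma)\sum_{t\ge0}\mathbb E_0\Big[D_t\big(\mathbf 1\{A_{t+1}=a\}\,g(y_t)+\mathbf 1\{A_{t+1}=b\}\,g(-y_t)\big)\Big].
$$
Since $g$ is increasing, it suffices to prove that for every $n$,
$$
\sum_{t<n}\mathbb E_0\big[D_t\,g(|y_t|)\,\mathbf 1\{A_{t+1}\in\{a,b\}\}\big]\le0. \tag{9}
$$

Define $F(y)=g(y)+(r-1)e^{-ky}$, so that $F(0)=0$. Note that $(r-1)(k-1)=2$ and $r+1=k(r-1)$. The function $F$ has three properties.

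1. It is non-negative. Indeed, $e^yF(y)=e^{2y}+(r-1)e^{-(k-1)y}-r\ge2y-(r-1)(k-1)y=0$.
2. It satisfies $F(|y|)\le F(y)$. Indeed, for $y\ge0$, $F(-y)-F(y)=2(r-1)(\sinh ky-k\sinh y)\ge0$.
3. If $Y$ is standard normal, then $\gamma e^{-\theta^2/2}\,\mathbb E[F(y+\theta Y)]=F(y)-(1-\gamma)g(y)$. This uses $k^2\theta^2/2=\theta^2/2+\lambda$.

Let $U_t=D_tF(|y_t|)$, which is non-negative and integrable, with $U_0=0$. If $A_{t+1}\notin\{a,b\}$, then $U_{t+1}=\gamma U_t\le U_t$. If $A_{t+1}\in\{a,b\}$, then under $\mathbb P_0$ and given $\mathcal F_t$, the variable $|y_{t+1}|$ has the law of $\big||y_t|+\theta Y\big|$. In that case properties 2 and 3 give
$$
\mathbb E_0[U_{t+1}\mid\mathcal F_t]\le U_t-(1-\gamma)D_t\,g(|y_t|).
$$
Summing over $t<n$ and using $\mathbb E_0[U_n]\ge0$ proves (9). ∎

## Appendix D. Proof of Theorem 12

### D.1 An Inequality for $G$

A change of variables gives $x^2G(x)=2\int_0^xy\,\Phi(-y)\,dy$. Hence, for all real $x$,
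$$
2G(x)+xG'(x)=2\Phi(-x). \tag{10}
$$
It also follows that $x^2G(x)\le1/2$ for $x>0$, and that $G(1)=1/2-\Phi'(1)=0.258\ldots$

By (10), $(xG(x))'=2\Phi(-x)-G(x)$. The normal hazard rate is increasing, so $G(x)/\Phi(-x)$ is increasing for $x>0$. Since $xG(x)$ vanishes at $0$ and at infinity, it has a unique maximizer $\vartheta$. We have $\vartheta>1$ because $2\Phi(-1)=0.317\ldots>G(1)$. Also $1/2<2G(1)\le c_2\le1/\vartheta$. Thus
$$
1<\vartheta<2\qquad\text{and}\qquad\frac1{2\vartheta}<c_2. \tag{11}
$$

By (10), on $x>-\vartheta$ the derivative of $(x+\vartheta)^2G(x)$ has the sign of $2\Phi(-x)+\vartheta G'(x)$. This expression vanishes at $x=\vartheta$. It is positive for $x\le0$, because $|G'|\le\Phi'(0)<1/2$ and $\vartheta<2$. For $x\ge0$ it changes sign only once, because
$$
\frac{-G'(x)}{\Phi(-x)}=\frac{\Phi'(x)}{\Phi(-x)}\int_0^1\sqrt t\,e^{x^2(1-t)/2}\,dt
$$
is increasing. So $(x+\vartheta)^2G(x)$ is maximal at $\vartheta$, which means that
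$$
G(x)\le\frac{2\vartheta c_2}{(x+\vartheta)^2}\qquad\text{for all }x>-\vartheta. \tag{12}
$$

### D.2 Lower Bound

Let $\theta=\vartheta/\sqrt T$ with $T\ge16$. Let $\nu$ and $\nu'$ be the two models with gap $2\theta$ whose optimal arms are $1$ and $2$ respectively. In (8) we now have $n_t=t$, and $y_t\sim\mathcal N(0,\theta^2t)$ under $\mathbb P_0$ for every strategy. Hence
$$
\mathbb P_\nu(A_{t+1}=2)+\mathbb P_{\nu'}(A_{t+1}=1)\ge\mathbb E_0\big[e^{-|y_t|-\theta^2t/2}\big]=2\Phi(-\theta\sqrt t).
$$
The average of the two regrets is therefore at least
$$
2\theta\sum_{t=0}^{T-1}\Phi(-\theta\sqrt t)\ge2\vartheta G(\vartheta)\sqrt T=c_2\sqrt T.
$$

### D.3 Upper Bound

Let $\theta=\vartheta/\sqrt T$ and $h=T^{1/4}$. By symmetry we may assume that arm 2 is suboptimal, with a gap $\Delta_T\in(0,1]$. It suffices to bound $\limsup R_T/\sqrt T$ along subsequences on which $\Delta_T\sqrt T\to\zeta\in[0,\infty]$. If $\zeta=0$, then $R_T\le T\Delta_T=o(\sqrt T)$.

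If $\zeta=\infty$, apply Proposition 6 with $\kappa=2\theta$. Since $\theta\,\mathbb E[N]=(\theta/\Delta_T)R_T=o(R_T)$, we get $R_T\le(1+o(1))\sqrt T/(2\vartheta)$, and (11) concludes.

Suppose now that $0<\zeta<\infty$, and put $\delta=\zeta-\vartheta$. Let $\langle\cdot\rangle$ denote the average over $x$ in the interval with endpoints $\vartheta$ and $\delta$. Let the algorithm run forever, and let $\pi_T$ be the measure that puts mass $\mathbb P(A_{t+1}=2)/T$ at $t/T$ for every $t\ge0$. For any fixed $s>0$, Lemma 10 with $\gamma=e^{-s/T}$ gives
$$
s\int e^{-st}\,d\pi_T(t)\longrightarrow\frac{\phi_s(\delta)}{\phi_s(\delta)+\phi_s(-\vartheta)}.
$$
We have $\phi_s(-\vartheta)-\phi_s(\vartheta)=2\vartheta$ and $\phi_s(-\vartheta)\phi_s(\vartheta)=2s$. Together with (7), this gives
$$
\big(\phi_s(\delta)+\phi_s(-\vartheta)\big)\big(\phi_s(\delta)-\phi_s(\vartheta)\big)=2(\vartheta-\delta)\,\phi_s(\delta).
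$$
The limit above therefore equals $\langle-\phi_s'(x)/2\rangle$, the case $\delta=\vartheta$ following by continuity. An integration by parts shows that
$$
-\frac{\phi_s'(x)}2=\frac12\Big(1-\frac x{\sqrt{x^2+2s}}\Big)=s\int_0^\infty e^{-st}\,\Phi(-x\sqrt t)\,dt .
$$
So the Laplace transforms of $\pi_T$ converge, for every $s>0$, to that of the measure with density $\langle\Phi(-x\sqrt t)\rangle$. Such convergence implies convergence of the distribution functions at every continuity point of the limit (Feller, 1971, Section XIII.1, Theorem 2a). Hence $\mathbb E[N]/T=\pi_T([0,1))\to\langle G(x)\rangle$. Finally $\langle(x+\vartheta)^{-2}\rangle=1/(2\vartheta\zeta)$, so (12) gives
$$
R_T/\sqrt T\longrightarrow\zeta\,\langle G(x)\rangle\le c_2 .\qquad∎
$$

## Appendix E. Proof of Theorem 13

Let $\varepsilon=\sqrt{K/T}$, $x=1.6$, $y=4$ and $u=x^2/2=1.28$. Since $\varepsilon\to0$, all the models below eventually have means in $[0,1]$. For each $(K,T)$, fix a strategy and write its worst-case regret as $c\sqrt{KT}$.

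*Step 1: one good arm.* Let $\bar{\mathbb P}$ be the joint law of a uniformly chosen arm $a$ and of the history, when arm $a$ has mean $x\varepsilon$ and the others have mean $0$. Put $\tau=1-N_a(T)/T$. Then
$$
c\ge x\,\bar{\mathbb E}[\tau]. \tag{13}
$$
Fix $0<t<s<1$ and let $n=\lfloor sT\rfloor$. The event $\mathcal E_a=\{N_a(n)<n-tT\}$ implies $\tau>t$. On any history it fails for at most $n/(n-tT)=O(1)$ arms. Lemma 2 thus applies with $m=1$, $\alpha\to1$ and $pnD\le us$. Letting $s\downarrow t$ gives
$$
\liminf\bar{\mathbb P}(\tau>t)\ge e^{-ut}\qquad\text{for all }t\in(0,1). \tag{14}
$$

*Step 2: eight good arms and a better one.* Choose distinct arms $a_1,\dots,a_8,b$ uniformly at random. Give mean $x\varepsilon$ to each $a_i$, mean $y\varepsilon$ to $b$, and mean $0$ to the rest. Every draw of some $a_i$ costs $(y-x)\varepsilon$. By exchangeability, and by a change of measure to the model of Step 1 with $a=a_1$,
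$$
c\ge8(y-x)\,\bar{\mathbb E}\Big[(1-\tau)\exp\Big(\sum_{j\in\{a_2,\dots,a_8,b\}}\big(\mu_jS_j-\tfrac12\mu_j^2N_j(T)\big)\Big)\Big],
$$
where $S_j$ is the total reward collected from arm $j$.

In this expectation, given $a_1$ and the history, each of $a_2,\dots,a_8,b$ is uniform on the other $K-1$ arms. Put $\beta=(7x^2+y^2)/2=16.96$. By Jensen's inequality, the conditional expectation of the exponential is at least $e^{-\beta\tau+\chi}$, where
$$
\chi=\frac{(7x+y)\,\varepsilon\sum_{j\ne a}S_j-\beta\tau}{K-1}.
$$
Under $\bar{\mathbb P}$, the sum $\sum_{j\ne a}S_j$ is the terminal value of a centered martingale with variance at most $T$. Hence $\bar{\mathbb E}|\chi|=O(K^{-1/2})$. Using $e^\chi\ge1-|\chi|$ and $8(y-x)=19.2$, we obtain
$$
c\ge19.2\;\bar{\mathbb E}\big[(1-\tau)e^{-\beta\tau}\big]-o(1). \tag{15}
$$

*Step 3: combination.* Averaging (13) and (15) with weights $219/220$ and $1/220$ gives $c\ge\bar{\mathbb E}[g(\tau)]-o(1)$, where
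$$
g(t)=\frac{219\,xt+19.2\,(1-t)e^{-\beta t}}{220}.
$$
This function is increasing on $[0,1]$, because $219x=350.4>19.2\,(1+\beta)$. We have $\bar{\mathbb E}[g(\tau)]=g(0)+\int_0^1g'(t)\,\bar{\mathbb P}(\tau>t)\,dt$. By (14) and Fatou's lemma, $\liminf c\ge\mathbb E[g(\min(\xi,1))]$, where $\xi$ is exponential with rate $u$.

The two terms of this expectation satisfy
$$
x\,\mathbb E[\min(\xi,1)]=1.25\,(1-e^{-1.28})>0.9024
$$
and, since $\beta+u=18.24$,
$$
19.2\;\mathbb E\big[(1-\xi)_+e^{-\beta\xi}\big]\ge19.2\cdot1.28\,\Big(\frac1{18.24}-\frac1{18.24^2}\Big)>1.27 .
$$
Therefore $\liminf c\ge(219\cdot0.9024+1.27)/220>0.904$. ∎
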